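# DENSITY OF SUPER EFFICIENT POINTS BEYOND WEAK COMPACTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Borwein and Zhuang proved that, in a Banach space ordered by a cone with a closed bounded base, the super efficient points of a weakly compact set are norm-dense in its efficient points. We determine all closed convex sets for which this conclusion holds for every such cone. They are described by two conditions on the weak-star closure of the set in the bidual. In a separable nonreflexive space they form a residual family among the closed bounded convex sets, while the weakly compact ones form a nowhere dense family. For closed sets that need not be convex we give a sufficient condition, containing both cases of the Borwein–Zhuang theorem, under which the super efficient set is either empty or dense in the efficient set.

## 0. INTRODUCTION

A notion of proper efficiency is useful only if it discards few efficient points. The first theorem of this kind is that of [Arrow-Barankin-Blackwell] for compact convex sets in $\mathbb R^n$. It was extended to weakly compact convex sets in [Jahn] and [Petschke]. Borwein and Zhuang introduced super efficiency and proved the following [Borwein-Zhuang, Theorem 4.2]. If a Banach space is ordered by a cone $S$ with a closed bounded base $\Theta$, then the super efficient points of $C$ are norm-dense in its efficient points provided that

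(1) $C$ is weakly compact, or

(2) $C$ is weakly closed and $S$-lower bounded, and $\Theta$ is weakly compact.

Later density theorems weaken the assumptions on the cone or localize those on the set; see [Gong], [Bednarczuk-Song] and [Guerraggio-Luc]. Asymptotic compactness is used in [Göpfert-Tammer-Zălinescu] and [Newhall-Goodrich], and weakly compact sections in [García-Castaño-Melguizo-Padial]. Closest to the present note are [Casini-Miglierina] and [Daniilidis-De Bernardi-Miglierina]. The former relates strict efficiency to strongly exposed points. The latter proves that efficient points of weakly compact convex sets are strictly efficient when the cone has a bounded base. It also shows, modifying an example of the former, that this fails for a closed bounded convex subset of $\ell_1$.

We ask for which sets the conclusion in case (1), density for *every* cone with a closed bounded base, is true. Our main result, Theorem 4.1, gives a complete answer for closed convex sets, bounded or not. To our knowledge no such characterization was available. Weak compactness turns out to be far from necessary. For instance, a unit ball qualifies exactly when the maximizing sequences of every nonzero norm-attaining functional are relatively weakly compact. There are also qualifying bounded sets with neither weak compactness nor interior points.

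For nonconvex sets we do not have a full characterization. Section 2 gives a sufficient condition that contains (1) and (2); it refines known arguments. Corollary 4.3 shows that weak compactness is necessary in two nonconvex situations. The main work is in Section 3, and Section 5 contains a genericity theorem and examples.

## 1. PRELIMINARIES

Throughout, $X\ne\{0\}$ is a real Banach space, regarded as a subspace of $X^{**}$. The closed unit balls are $B$ and $B^{**}$. Sets called $C$, $D$ or $K$ are nonempty. Interior, closure and density refer to the norm unless we say otherwise. We put $\operatorname{cone}(A):=\bigcup_{t\ge0}tA$.

A cone $S$ is *well-based* if $S=\operatorname{cone}(\Theta)$ for a nonempty closed bounded convex set $\Theta$ with $0\notin\Theta$. Such a cone is closed, convex and pointed. Separating $0$ from $\Theta$ gives $\phi\in X^*$ with $\phi(s)\ge\|s\|$ for all $s\in S$. Given $S$, we fix such a $\phi$ and put
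$$p(y):=d(y,-S).$$
The function $p$ is sublinear and 1-Lipschitz. For $s\in S$ we have $\|y\|+\phi(y)\le\|y+s\|+\|s\|+\phi(y+s)-\phi(s)$, and therefore
$$\|y\|+\phi(y)\le(1+\|\phi\|)\,p(y)\qquad(y\in X).\tag{1.1}$$

Let $x\in C$. We use three notions of efficiency.

(1) $x$ is *efficient*, written $x\in E(C,S)$, if $C\cap(x-S)=\{x\}$.

(2) $x$ is *strictly efficient* [Bednarczuk] if $c_n\in C$ and $p(c_n-x)\to0$ imply $c_n\to x$.

(3) $x$ is *super efficient*, written $x\in SE(C,S)$, if for some $M>0$ we have $\|c-x\|\le M\,p(c-x)$ for all $c\in C$. This is (2.2) in [Borwein-Zhuang].

Clearly (3) implies (2), and (2) implies (1). None of these notions is affected by an equivalent renorming.

For $A\subset X$, let $A^{**}$ be the weak-star closure of $A$ in $X^{**}$. If $K$ is closed and convex, then $K^{**}\cap X=K$. Moreover, *each $z\in K^{**}$ lies in the weak-star closure of a bounded subset of $K$*. To see this, assume $0\in K$ and take $R>\|z\|$. By the Moreau–Rockafellar formula,
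$$\sup f(K\cap RB)=\inf_{g\in X^*}\{\sup g(K)+R\|f-g\|\}\ge z(f)\qquad(f\in X^*),$$
so $z\in(K\cap RB)^{**}$.

We often use the fact that if $a$ is an interior point of a convex set and $b$ is a point of that set, then the segment $[a,b)$ lies in the interior. The next lemma is the convex series form of the open mapping argument [Jameson].

**Lemma 1.1.** *Let $C$ and $D$ be disjoint closed convex sets, with $D$ bounded. For each $\varepsilon>0$ there is $f\in X^*$ with $\|f\|=1$ and $\sup f(C)\le\inf f(D)+\varepsilon$.*

*Proof.* Otherwise the Hahn–Banach theorem gives $\varepsilon B\subset\operatorname{cl}(C-D)$. Starting with $e_0=0$, choose $c_n\in C$ and $d_n\in D$ so that $e_n:=2e_{n-1}-(c_n-d_n)$ has norm at most $\varepsilon/2$. Both $(c_n)$ and $(d_n)$ are bounded, and $\sum_{n\ge1}2^{-n}(c_n-d_n)$ telescopes to $0$. Thus $\sum2^{-n}c_n=\sum2^{-n}d_n\in C\cap D$, a contradiction. □

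## 2. A DENSITY THEOREM FOR CLOSED SETS

In this section $S$ is a fixed well-based cone. For $x\in C$ and $\eta>0$ put
$$N_\eta(x):=\{c\in C\mid p(c-x)\le\eta\|c-x\|\}.$$
The idea of finding super efficient points in shrinking conical sections comes from the proof of [Borwein-Zhuang, Theorem 4.2].

**Lemma 2.1.** *If $C$ is closed and $N_\eta(x)$ is bounded, then $N_\eta(x)$ meets $SE(C,S)$.*

*Proof.* Put $\varepsilon:=\eta/\|\phi\|$, $q:=p+\varepsilon\phi$, and $F(c):=q(c-x)$ for $c\in C$. The set $\{F\le0\}$ lies in $N_\eta(x)$, so $F$ is bounded below. The variational principle of [Ekeland] gives $y\in C$ with $F(y)\le F(x)=0$ and
$$F(y)\le F(c)+\tfrac\varepsilon2\|c-y\|\qquad(c\in C).$$
Then $y\in N_\eta(x)$. By the sublinearity of $q$ and (1.1),
$$-\tfrac\varepsilon2\|c-y\|\le q(c-y)\le\bigl(1+\varepsilon(1+\|\phi\|)\bigr)p(c-y)-\varepsilon\|c-y\|.$$
Hence $y\in SE(C,S)$. □

**Theorem 2.2.** *Let $S$ be well-based and $C$ closed. Assume that*

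(W) *for each $x\in E(C,S)$, every bounded sequence $(c_n)$ in $C$ with $p(c_n-x)\to0$ has a weak cluster point in $C$.*

*Then the following are equivalent:*

(i) $SE(C,S)\neq\varnothing$;

(ii) *there are $\eta,R>0$ such that $p(c)\ge\eta\|c\|$ whenever $c\in C$ and $\|c\|\ge R$;*

(iii) *$SE(C,S)$ is nonempty and dense in $E(C,S)$.*

*Proof.* If $x\in SE(C,S)$, then $\|c-x\|\le M(p(c)+\|x\|)$ for all $c\in C$. So (i) implies (ii). Clearly (iii) implies (i).

Assume (ii), and let $x\in C$. If $c\in N_{\eta/2}(x)$ and $\|c\|\ge R$, then
$$\eta\|c\|\le p(c-x)+\|x\|\le\tfrac\eta2(\|c\|+\|x\|)+\|x\|.$$
Thus $N_{\eta/2}(x)$ is bounded, and Lemma 2.1 gives $y_n\in SE(C,S)\cap N_{\eta/(2n)}(x)$. The sequence $(y_n)$ is bounded and $p(y_n-x)\to0$.

Now let $x$ be efficient. By (W), every subsequence of $(y_n)$ has a weak cluster point $c\in C$. Since $p$ is weakly lower semicontinuous, $p(c-x)=0$, and so $c=x$. It follows that $\phi(y_n-x)\to0$, and (1.1) gives $y_n\to x$. □

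Recall that $C$ is *$S$-lower bounded* if $C\subset MB+S$ for some $M$. In that case $\phi$ is bounded below on $C$, and (ii) follows from (1.1). The first two parts of the next corollary therefore contain the theorem of Borwein and Zhuang.

**Corollary 2.3.** *Let $S$ be well-based and $C$ weakly closed.*

(1) *If $C$ is weakly compact, then $SE(C,S)$ is nonempty and dense in $E(C,S)$.*

(2) *If $S$ has a weakly compact base, then $SE(C,S)$ is either empty or dense in $E(C,S)$. It is nonempty exactly when* (ii) *holds.*

(3) *If $X=L_1(\mu)$, $S$ is the positive cone, and $C\subset m+S$ for some $m\in X$, then $SE(C,S)$ is nonempty and dense in $E(C,S)$.*

*Proof.* Condition (ii) holds in (1) and (3), so we only need to check (W). This is immediate in (1). In (2), $x-c_n$ differs by a null sequence from a bounded sequence in $S$, and bounded subsets of $S$ are relatively weakly compact. In (3), $\|c_n-c_n\wedge x\|=p(c_n-x)\to0$, and $c_n\wedge x$ lies in the weakly compact order interval $[m,x]$. □

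Condition (W) is necessary if the conclusion is to pass to weakly closed subsets. Indeed, suppose that $C$ is weakly closed and $(c_n)$ violates (W) at $x$. Then $D:=\{x,c_1,c_2,\dots\}$ is bounded and weakly closed. The point $x$ is isolated and efficient in $D$, but it is not super efficient in $D$.

For convex sets no condition at infinity is needed. The link between strict efficiency and density in the next proposition is known in various forms; see [Bednarczuk-Song] and [Bednarczuk].

**Proposition 2.4.** *If $S$ is well-based and $C$ is closed and convex, then every strictly efficient point $x$ lies in $\operatorname{cl}SE(C,S)$.*

*Proof.* Given $r>0$, there is $\eta>0$ such that $p(c-x)>\eta r$ whenever $c\in C$ and $\|c-x\|=r$. By convexity and homogeneity, $N_\eta(x)\subset x+rB$. Apply Lemma 2.1. □

## 3. OBSTRUCTIONS IN THE BIDUAL

We now let the cone vary. The following definition involves no order.

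**Definition 3.1.** Let $K$ be closed and convex, let $x\in K$, and let $z\in K^{**}\setminus X$. We call $z$ an *obstruction for $K$ at $x$*

(1) *of the first kind* if some nonzero $f\in X^*$ satisfies $f(x)=z(f)=\sup f(K)$;

(2) *of the second kind* if $\frac12(c+z)\notin\operatorname{int}K^{**}$ for every $c\in K$.

Both notions are invariant under translation by elements of $X$. The second does not depend on $x$.

**Proposition 3.2.** *Let $C$ be closed and convex, let $S$ be well-based, and suppose that $x\in E(C,S)$ is not strictly efficient. Then $C$ has an obstruction at $x$. If $\operatorname{int}S\ne\varnothing$, it has one of the first kind.*

*Proof.* Assume $x=0$. By convexity there are $r>0$, $c_n\in C$ and $s_n\in S$ with $\|c_n\|=r$ and $c_n+s_n\to0$. Since $\phi(s_n)\ge\|s_n\|\to r$, we may assume that $\phi(s_n)\to\alpha\in(0,\infty)$. Let $z$ be a weak-star cluster point of $(c_n)$, and put
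$$D:=\{-s\mid s\in S,\ \phi(s)=\alpha/2\}.$$
This set is closed, bounded and convex. It misses $C$ because $0$ is efficient. Its points $-\alpha s_n/(2\phi(s_n))$ differ from $c_n/2$ by a null sequence, so
$$z/2\in C^{**}\cap D^{**}.$$
As $C\cap D=\varnothing$, we have $z\notin X$.

Suppose that a nonzero $f\in X^*$ satisfies
$$\sup f(C)\le\inf f(D).\tag{3.1}$$
Then $\sigma:=\sup f(C)$ satisfies $0\le\sigma\le z(f)/2\le\sigma/2$. Hence $\sigma=z(f)=0$, and $z$ is an obstruction of the first kind. If $\operatorname{int}S\ne\varnothing$, such an $f$ is obtained by separating $C$ from $-\operatorname{int}S$.

In general, Lemma 1.1 gives functionals $f_n$ of norm one with
$$\sigma_n:=\sup f_n(C)\le\inf f_n(D)+1/n.$$
Every weak-star cluster point $f$ of $(f_n)$ satisfies (3.1). So we may assume that $0$ is such a cluster point. From $0\le\sigma_n\le z(f_n)/2+1/n\le\sigma_n/2+1/n$ we get
$$\sigma_n\le2/n,\qquad z(f_n)\ge-2/n.$$
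Suppose that $\frac12(c+z)+\gamma B^{**}\subset C^{**}$ for some $c\in C$ and $\gamma>0$. Then $\frac12(f_n(c)+z(f_n))+\gamma\le\sigma_n$, so that $f_n(c)\le6/n-2\gamma$. This is impossible, since $0$ is a cluster point of $(f_n(c))$. Hence $z$ is an obstruction of the second kind. □

For the converse we must build a cone from an obstruction. It is not enough to make one efficient point fail to be strictly efficient; the failure must occur at all nearby points of the set. We first reduce both kinds of obstruction to a common sequential form. The functionals $\psi_k$ below form the triangular array of [James 2].

**Lemma 3.3.** *Let $0\in C$ and let $K$ be the closed convex hull of $C$. Let $z$ be an obstruction for $K$ at $0$ that lies in the weak-star closure of a bounded set $C_0\subset C$, and let $0<\rho<d(z,X)$. Then there are $c_n\in C_0$, $a_n\in X$ and $\psi_k,g_k\in X^*$ such that*

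(1) $\|a_n-c_n\|<1/n$;

(2) *$\|\psi_k\|\le1$, $\psi_k(a_n)=0$ for $n<k$, and $\psi_k(a_n)>\rho$ for $n\ge k$;*

(3) *$\|g_k\|=k$, $g_k\le1$ on $K$, and $g_k(a_n)>-1$ for all $k$ and $n$.*

*If $z$ is of the first kind, witnessed by $f$ with $\|f\|=1$, we may take $g_k=kf$ and $f(a_n)=0$.*

*Proof.* For the first kind, choose $v\in X$ with $f(v)=1$. For the second kind, put $f:=0$ and $v:=0$. In both cases $z(f)=0$, and we shall take $a_n:=c_n-f(c_n)v$. We proceed by induction on $k$, keeping also
$$z(\psi_k)>\rho,\qquad z(g_k)>-1.\tag{3.2}$$
Suppose that all objects of index less than $k$ have been chosen.

Let $L:=\operatorname{span}\{a_1,\dots,a_{k-1}\}$. As $L$ is finite-dimensional, the norm of $z$ on $L^\perp\subset X^*$ equals $d(z,L)>\rho$. Choose $\psi_k\in L^\perp$ with $\|\psi_k\|\le1$ and $z(\psi_k)>\rho$.

For the first kind, put $g_k:=kf$. For the second kind, the points $a_n=c_n$ lie in $K$, and we consider
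$$w:=\frac{z+0+a_1+\dots+a_{k-1}}{k+1}=\frac1{k+1}\,z+\frac k{k+1}\,c,\qquad c\in K.$$
The point $\frac12(c+z)$ lies in $[w,z)$, so $w\notin\operatorname{int}K^{**}$. Choose a point outside $K^{**}$ at distance less than $1/(k(k+1))$ from $w$, and separate it from $K^{**}$ in the weak-star topology. This gives $h\in X^*$ with $\|h\|=1$ and
$$\sigma:=\sup h(K)<w(h)+\frac1{k(k+1)}.$$
The $k+1$ numbers $\sigma-z(h)$, $\sigma$, and $\sigma-h(a_n)$ for $n<k$ are nonnegative, and their sum is less than $1/k$. Therefore $g_k:=kh$ satisfies $g_k\le1$ on $K$, $z(g_k)>-1$, and $g_k(a_n)>-1$ for $n<k$.

Finally, as $c\in C_0$ tends to $z$ in the weak-star topology, $f(c)\to0$ and $c-f(c)v$ tends to $z$ in that topology. By (3.2), we can choose $c_k\in C_0$ so that $\|a_k-c_k\|<1/k$, and $\psi_j(a_k)>\rho$ and $g_j(a_k)>-1$ for all $j\le k$. □

The set $C$ in the next proposition need not be convex.

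**Proposition 3.4.** *Let $x\in C$ and let $K$ be the closed convex hull of $C$. Let $z$ be an obstruction for $K$ at $x$ that lies in the weak-star closure of a bounded subset of $C$, and let $0<\delta<\frac12d(z,X)$. Then there is a well-based cone $S$ such that $x\in E(C,S)$ and no point of $C\cap(x+\delta B)$ is strictly efficient. In particular,*
$$SE(C,S)\cap(x+\delta B)=\varnothing.$$
*If $z$ is of the first kind, $S$ may be chosen with nonempty interior.*

*Proof.* Assume $x=0$. Choose $\rho$ with $2\delta<\rho<d(z,X)$ and apply Lemma 3.3. By the uniform boundedness principle, and a change of sign if necessary, there is $u\in X$ with $\sup_kg_k(u)=+\infty$. Let $\Gamma$ be the closed convex hull of the bounded set
$$\{a_n+u/n-y\mid n\ge1,\ y\in K\cap\delta B\}.$$
We claim that
$$\sup_kg_k(\theta)=+\infty\qquad\text{for every }\theta\in\Gamma.\tag{3.3}$$

Write $\theta=\lim_i(b_i+\tau_iu-y_i)$. Here $y_i\in K\cap\delta B$, each $b_i=\sum_nt_{i,n}a_n$ is a finite convex combination, and $\tau_i=\sum_nt_{i,n}/n$. We may assume that $\tau_i\to\tau\ge0$.

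Suppose that $\tau=0$. Then $t_{i,n}\to0$ as $i\to\infty$ for each $n$, and $\limsup_i\|b_i-\theta\|\le\delta$. Fix $j$ with $\|b_j-\theta\|<\rho/2$, and then $k$ so large that $t_{j,n}=0$ for all $n\ge k$. Since $\psi_k(b_j)=0$, we have $\psi_k(\theta)<\rho/2$. On the other hand,
$$\psi_k(b_i)\ge\rho\Bigl(1-\sum_{n<k}t_{i,n}\Bigr)\to\rho,$$
so $\psi_k(\theta)\ge\rho-\delta>\rho/2$. This contradiction shows that $\tau>0$. Part (3) of Lemma 3.3 now gives $g_k(\theta)\ge\tau g_k(u)-2$ for all $k$, which proves (3.3).

Since $\sup_kg_k(tc)\le t$ for $c\in K$ and $t\ge0$, it follows that
$$\Gamma\cap\operatorname{cone}(K)=\varnothing.\tag{3.4}$$
In particular $0\notin\Gamma$. Thus $S:=-\operatorname{cone}(\Gamma)$ is well-based, and $0\in E(C,S)$ by (3.4).

Let $y\in C\cap\delta B$. The point $c_n-y$ differs by a null sequence from $a_n+u/n-y\in\Gamma$. Hence
$$p(c_n-y)\to0,\qquad\liminf_n\|c_n-y\|\ge d(0,\Gamma)>0.$$
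So $y$ is not strictly efficient.

Finally, suppose that $z$ is of the first kind, so that $g_k=kf$. Then $f\le0$ on $K$, and $f>0$ on $\Gamma$ by (3.3). Choose a closed ball $U$ of positive radius on which $f\ge1$, and let $\Gamma'$ be the closed convex hull of $\Gamma\cup U$. A point of $\Gamma'$ is a limit of points $(1-\lambda_i)\theta_i+\lambda_iw_i$ with $\theta_i\in\Gamma$, $w_i\in U$ and $\lambda_i\to\lambda\in[0,1]$. If $\lambda=0$, the limit lies in $\Gamma$. If $\lambda>0$, the value of $f$ at the limit is at least $\lambda$. So $f>0$ on $\Gamma'$, and (3.4) holds for $\Gamma'$. The preceding two paragraphs then apply to $S:=-\operatorname{cone}(\Gamma')$, which has nonempty interior. □

## 4. DENSITY FOR ALL WELL-BASED CONES

We say that $C$ has the *density property* if $E(C,S)\subset\operatorname{cl}SE(C,S)$ for every well-based cone $S$ in $X$. In this language, case (1) of the Borwein–Zhuang theorem says that weakly compact sets have the density property. We can now prove the main result.

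**Theorem 4.1.** *Let $C$ be a closed convex subset of a Banach space $X$. The following are equivalent:*

(a) *$C$ has the density property;*

(b) *for every well-based cone, every efficient point of $C$ is strictly efficient;*

(c) *every $z\in C^{**}\setminus X$ satisfies both of the following:*

 (c1) *$z(f)<\max f(C)$ for each nonzero $f\in X^*$ that attains its maximum on $C$;*

 (c2) *$\frac12(c+z)\in\operatorname{int}C^{**}$ for some $c\in C$.*

*If only well-based cones with nonempty interior are admitted in* (a) *and* (b), *the equivalence holds with* (c2) *deleted.*

*Proof.* Condition (c1) says that $z$ is not an obstruction of the first kind at any point of $C$. Condition (c2) says that it is not one of the second kind. Thus (c) implies (b) by Proposition 3.2, and (b) implies (a) by Proposition 2.4.

By Section 1, every point of $C^{**}$ lies in the weak-star closure of a bounded subset of $C$. So if (c) fails, Proposition 3.4 shows that (a) fails. The last assertion follows in the same way from the final sentences of Propositions 3.2 and 3.4. □

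For a weakly compact convex set, $C^{**}\setminus X$ is empty and (c) holds vacuously.

For well-based cones, super efficiency coincides with Henig efficiency relative to a bounded base, and with Hartley efficiency. The super efficient points of a convex set are also exactly the minimizers of functionals in the interior of the dual cone [Borwein-Zhuang, Propositions 3.4, 3.6 and 2.9]. Theorem 4.1 therefore settles the same question for these notions, and it extends the theorem of [Petschke], in Banach spaces, to all closed convex sets satisfying (c).

**Corollary 4.2.** *Let $C$ be closed and convex. Condition* (c1) *holds for all $z\in C^{**}\setminus X$ if and only if*

(M) *whenever a nonzero $f\in X^*$ attains its maximum on $C$, every bounded sequence $(c_n)$ in $C$ with $f(c_n)\to\max f(C)$ is relatively weakly compact.*

*If $\operatorname{int}C\ne\varnothing$, then $C$ has the density property if and only if* (M) *holds.*

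*Proof.* A sequence violating (M) has a weak-star cluster point outside $X$, and this point violates (c1).

Conversely, suppose that (c1) fails. After a translation, Lemma 3.3 gives a bounded maximizing sequence $(c_n)$ for the functional $f$ concerned. A weak cluster point $y$ of $(c_n)$ would also be one of $(a_n)$, so $\psi_k(y)\ge\rho$ for all $k$. But $\psi_k\to0$ pointwise on the closed span of $(a_n)$, which contains $y$. Hence (M) fails.

If $c\in\operatorname{int}C$, then $c\in\operatorname{int}C^{**}$ by Goldstine's theorem, so (c2) is automatic. □

For $C=B$, condition (M) is the definition of a *nearly very convex* space; see [Zhang-Shi]. Thus the unit ball has the density property exactly when $X$ is nearly very convex. The usual unit balls of $c_0$ and $\ell_1$ do not have it, since each has a face, exposed by a functional, that is not weakly compact.

The next result shows that weak compactness is harder to dispense with for nonconvex sets.

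**Corollary 4.3.** *Let $C$ be bounded and weakly closed, with closed convex hull $K$.*

(1) *If $\operatorname{int}K^{**}=\varnothing$, for instance if $C$ lies in a closed hyperplane, then $C$ has the density property if and only if it is weakly compact.*

(2) *The sets $C\cup\{a\}$, $a\in X$, all have the density property if and only if $C$ is weakly compact.*

*Proof.* Sufficiency follows from Corollary 2.3. Suppose that $C$ is not weakly compact.

In (1) there is a point $z\in C^{**}\setminus X$, and it is an obstruction of the second kind for $K$.

For (2), recall that a bounded weakly closed set on which every continuous linear functional attains its supremum is weakly compact [James 1]. So some $f\in X^*$ does not attain its supremum on $C$. Choose $a$ with $f(a)=\sup f(C)$, and let $z$ be a weak-star cluster point of a maximizing sequence in $C$. Then $z\notin X$, and $z$ is an obstruction of the first kind at $a$ for the closed convex hull of $C\cup\{a\}$.

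In both cases Proposition 3.4 applies. □

## 5. GENERIC SETS AND EXAMPLES

Put
$$\Delta(x,y):=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\bigl\|\tfrac12(x+y)\bigr\|^2\ge0.$$
The norm is *locally uniformly rotund* (LUR) if $\Delta(x,y_n)\to0$ implies $y_n\to x$. Every separable Banach space, and more generally every weakly compactly generated one, has an equivalent LUR norm [Deville-Godefroy-Zizler].

Let $\mathcal K$ be the complete metric space of nonempty closed bounded convex subsets of $X$, with the Hausdorff metric. The following proof adapts to sets the argument used for norms in [Fabian-Zajíček-Zizler].

**Theorem 5.1.** *If $X$ has an equivalent LUR norm, then the sets with the density property contain a dense $G_\delta$ subset of $\mathcal K$. If $X$ is also nonreflexive, the weakly compact members of $\mathcal K$ form a nowhere dense subset.*

*Proof.* We may assume that the norm is LUR. Let $\mathcal G_k$ consist of those $D\in\mathcal K$ with nonempty interior for which there is $r>0$ such that
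$$x,y\in D,\quad\Delta(x,y)\ge1/k\quad\Longrightarrow\quad\tfrac12(x+y)+rB\subset D.$$
We show that the interior of $\mathcal G_k$ is dense.

Given $A\in\mathcal K$, take $R>\sup_{a\in A}\|a\|$ and $t>0$, and put
$$F(x):=d(x,A)+t(\|x\|^2-R^2),\qquad A_t:=\{F\le0\}.$$
Then $A\subset\operatorname{int}A_t$, and the Hausdorff distance from $A_t$ to $A$ is at most $tR^2$. Let $\Lambda$ be a Lipschitz constant for $F$ on $A_t+B$. Choose $0<\eta\le1/3$ so that $3\Lambda\eta\le t/k$ and $A_t$ contains a ball of radius $2\eta$.

Let $D\in\mathcal K$ be at distance less than $\eta$ from $A_t$. A comparison of support functions shows that $w+2\eta B\subset A_t$ implies $w+\eta B\subset D$. In particular, $D$ has nonempty interior. Let $x,y\in D$ satisfy $\Delta(x,y)\ge1/k$, and put $w:=\frac12(x+y)$. Then
$$F(w)\le\tfrac12\bigl(F(x)+F(y)\bigr)-t/k\le\Lambda\eta-t/k\le-2\Lambda\eta.$$
Hence $w+2\eta B\subset A_t$, and so $w+\eta B\subset D$. Thus $D\in\mathcal G_k$. Letting $t\to0$ proves that the interior of $\mathcal G_k$ is dense.

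Now let $D\in\bigcap_k\mathcal G_k$. Suppose that $f\ne0$ attains its maximum on $D$ at $x$, and let $(y_n)$ be a maximizing sequence. If $\Delta(x,y_n)\ge1/k$, then $\frac12(f(x)+f(y_n))+r\|f\|\le f(x)$, where $r$ depends only on $D$ and $k$. This fails for large $n$. So $\Delta(x,y_n)\to0$ and $y_n\to x$. By Corollary 4.2, $D$ has the density property.

Finally, in a nonreflexive space no member of $\mathcal G_1$ is weakly compact. □

**Example 5.2.** In $L_1[0,1]$ let $j(t):=\sqrt{1+t^2}$ and
$$C:=\Bigl\{x\ \Big|\ \int_0^1j(x)\le2\Bigr\}.$$
This set is closed, bounded and convex, with $0$ in its interior, so it is not weakly compact. We show that it has the density property.

Let $f\ne0$ attain its maximum on $C$ at $x$. Then $\int j(x)=2$, and the multiplier rule gives $f=\lambda j'(x)$ with $\lambda>0$. For a maximizing sequence $(y_n)$, the nonnegative functions $h_n:=j(y_n)-j(x)-j'(x)(y_n-x)$ satisfy
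$$\int h_n=\int j(y_n)-2+\lambda^{-1}f(x-y_n)\le\lambda^{-1}f(x-y_n)\to0.$$
Hence $\int j(y_n)\to\int j(x)$. Since $j$ is strictly convex, every subsequence of $(y_n)$ has a further subsequence converging to $x$ almost everywhere. As $|y_n|\le j(y_n)$, the generalized dominated convergence theorem gives $y_n\to x$ in norm. Corollary 4.2 now applies.

The last example shows that (c2) cannot be omitted, and that it cannot be replaced by either $\operatorname{int}C\ne\varnothing$ or $\operatorname{int}C^{**}\ne\varnothing$.

**Example 5.3.** Let $X$ be $c_0$ or the James space $J$, with an equivalent LUR norm. In both cases the unit vectors $e_k$ form a bounded shrinking basis. So $X^{**}$ is a space of sequences, and its norm dominates a positive multiple of the supremum norm. The truncations of $z\in X^{**}$ converge to $z$ in the weak-star topology and have norm at most a constant times $\|z\|$. We have $c_0^{**}=\ell_\infty$ and $J^{**}=J\oplus\mathbb R\mathbf 1$, where $\mathbf 1=(1,1,\dots)$ and $J\subset c_0$ [Lindenstrauss-Tzafriri, 1.b.2 and 1.d.2]. Put
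$$\Phi(x):=\|x\|^2+\sup_k\max\{-kx_k,0\},\qquad C:=\{x\in X\mid\Phi(x)\le1\}.$$

The set $C$ is closed, bounded and convex. It has empty interior, since $\Phi(x-\varepsilon e_k)\to\infty$ as $k\to\infty$ for each $\varepsilon>0$. Every $z\in C^{**}$ satisfies $z_k\ge-1/k$ for all $k$. By truncation, there is $\gamma>0$ such that every nonnegative $z\in X^{**}$ with $\|z\|\le\gamma$ lies in $C^{**}$. Small positive multiples of $\mathbf 1$ therefore lie in $\operatorname{int}C^{**}$, and $C$ is not weakly compact.

We check (M). Let $f\ne0$ attain its maximum on $C$ at $x$, and let $(y_n)$ be a maximizing sequence. Suppose that $\Delta(x,y_n)\ge\kappa>0$ along a subsequence. The midpoints $w_n:=\frac12(x+y_n)$ then satisfy $\Phi(w_n)\le1-\kappa$. Choose a finitely supported $v$ with $f(v)>f(x)$, and $t\in(0,1)$ with $t\Phi(v)\le\kappa$. Then $(1-t)w_n+tv\in C$, and for large $n$ the value of $f$ at this point exceeds $f(x)$. This contradiction shows that $y_n\to x$. So (c1) holds in both spaces.

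(a) Let $X=J$ and $z\in C^{**}\setminus J$. The limit $\ell$ of $(z_k)$ is nonnegative and nonzero, hence positive. Choose $N$ with $z_k\ge\ell/2$ for $k>N$. Put $c:=\varepsilon(e_1+\dots+e_N)$, where $\varepsilon>0$ is so small that $\|c\|\le\gamma/2$; then $c\in C$. For small $\lambda\in(0,\frac12]$, the point $w:=\lambda z+(1-\lambda)c$ satisfies $\|w\|<\gamma$ and $\inf_kw_k>0$. So $w\in\operatorname{int}C^{**}$, and hence $\frac12(c+z)\in\operatorname{int}C^{**}$. Thus $C$ has the density property, although it has empty interior and is not weakly compact.

(b) Let $X=c_0$ and $z:=\varepsilon(1,0,1,0,\dots)$, with $\varepsilon>0$ so small that $z\in C^{**}$. For $c\in C$ and $\eta>0$, the even coordinates of $\frac12(c+z)-\eta\mathbf 1$ tend to $-\eta$, so this point is not in $C^{**}$. Thus (c2) fails. Density holds in $C$ for every well-based cone with nonempty interior, but it fails for some well-based cone.

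## CONCLUSION

For closed convex sets in a Banach space, Theorem 4.1 identifies exactly how much of the weak compactness in the Borwein–Zhuang theorem is needed. It also shows that, when all well-based cones are considered together, density holds only because every efficient point is strictly efficient. For bounded weakly closed sets that are not convex, Proposition 3.4 gives necessary conditions and Corollary 4.3 settles two cases. A full description of the nonconvex sets with the density property is left open.

## REFERENCES

[Arrow-Barankin-Blackwell] K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible points of convex sets*, Contributions to the Theory of Games II, Ann. of Math. Stud., vol. 28, Princeton Univ. Press, 1953, pp. 87–91.

[Bednarczuk] E. M. Bednarczuk, *Stability analysis for parametric vector optimization problems*, Dissertationes Math. **442** (2007).

[Bednarczuk-Song] E. M. Bednarczuk and W. Song, *Some more density results for proper efficiencies*, J. Math. Anal. Appl. **231** (1999), 345–354.

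[Borwein-Zhuang] J. M. Borwein and D. Zhuang, *Super efficiency in vector optimization*, Trans. Amer. Math. Soc. **338** (1993), 105–122.

[Casini-Miglierina] E. Casini and E. Miglierina, *The geometry of strict maximality*, SIAM J. Optim. **20** (2010), 3146–3160.

[Daniilidis-De Bernardi-Miglierina] A. Daniilidis, C. A. De Bernardi and E. Miglierina, *ABB theorems: results and limitations in infinite dimensions*, arXiv:2407.10509.

[Deville-Godefroy-Zizler] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces*, Longman, Harlow, 1993.

[Ekeland] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[Fabian-Zajíček-Zizler] M. Fabian, L. Zajíček and V. Zizler, *On residuality of the set of rotund norms on a Banach space*, Math. Ann. **258** (1982), 349–351.

[García-Castaño-Melguizo-Padial] F. García-Castaño and M. Á. Melguizo-Padial, *Existence and density theorems of Henig global proper efficient points*, arXiv:2401.10103.

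[Gong] X. H. Gong, *Density of the set of positive proper minimal points in the set of minimal points*, J. Optim. Theory Appl. **86** (1995), 609–630.

[Göpfert-Tammer-Zălinescu] A. Göpfert, C. Tammer and C. Zălinescu, *A new ABB theorem in normed vector spaces*, Optimization **53** (2004), 369–376.

[Guerraggio-Luc] A. Guerraggio and D. T. Luc, *Properly maximal points in product spaces*, Math. Oper. Res. **31** (2006), 305–315.

[Jahn] J. Jahn, *A generalization of a theorem of Arrow, Barankin and Blackwell*, SIAM J. Control Optim. **26** (1988), 999–1005.

[James 1] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[James 2] R. C. James, *Weak compactness and reflexivity*, Israel J. Math. **2** (1964), 101–119.

[Jameson] G. J. O. Jameson, *Convex series*, Proc. Cambridge Philos. Soc. **72** (1972), 37–47.

[Lindenstrauss-Tzafriri] J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces I*, Springer-Verlag, Berlin, 1977.

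[Newhall-Goodrich] J. Newhall and R. K. Goodrich, *On the density of Henig efficient points in locally convex topological vector spaces*, J. Optim. Theory Appl. **165** (2015), 753–762.

[Petschke] M. Petschke, *On a theorem of Arrow, Barankin and Blackwell*, SIAM J. Control Optim. **28** (1990), 395–401.

[Zhang-Shi] Z. H. Zhang and Z. R. Shi, *Convexities and approximative compactness and continuity of metric projection in Banach spaces*, J. Approx. Theory **161** (2009), 802–812.
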